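# Virtual Batches Determine the Oracle Complexity of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jadbabaie, Makur, and Shah showed that when the gradient of a loss is Hölder smooth in the data, querying a batch of virtual data points can beat stochastic gradient descent. We determine how far this idea can go, for every training set and for a general notion of smoothness in the data. Let $M(r,\delta)$ be the number of real or virtual data points needed to reproduce, within error $\delta$, the change in the full gradient over a step of length $r$. We prove that the dimension-free oracle complexity of finding an $\epsilon$-stationary point, from an initial gap $\Delta$, is
$$\sup_{r}\Big(1+\frac{\Delta}{\epsilon r}\Big)M(r,\epsilon),$$
up to logarithmic factors in the value and in the accuracy. For deterministic algorithms, one batch must serve all losses. For randomized algorithms, the batch may be chosen separately for each loss, as if its gradients were already known. A similar formula holds for gradient dominated risks and is tight in the condition number. For strongly convex losses, we determine the complexity up to the condition number and a logarithm. The formula recovers the optimal rates of stochastic and finite-sum non-convex optimization. It also shows that, with enough joint smoothness in data and parameter, an arbitrarily large training set costs only a polylogarithmic factor more than a single sample.

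**Keywords:** Empirical risk minimization · Oracle complexity · Virtual data · Lower bounds · Variance reduction

## 1 Introduction

*Empirical risk minimization* (ERM) fits a model to training data $\mathcal D=(x^{(1)},\dots,x^{(n)})$, taken from a data space $\mathcal X$, by minimizing
$$F(\theta)=\frac1n\sum_{i=1}^n f(x^{(i)};\theta),\qquad \theta\in\mathbb R^p. \tag{1}$$
Gradient descent (GD), stochastic gradient descent (SGD), and their variance reduced versions treat the summands as unrelated functions. Jadbabaie, Makur, and Shah [10] observed that the summands come from a single function $f$, which is often smooth in $x$. Their algorithm, LPI-GD, evaluates the gradient on a grid of *virtual* data points and combines the answers with precomputed weights. For strongly convex losses whose gradients are $\eta$-Hölder on $[0,1]^d$, it uses $\tilde O((p/\epsilon)^{d/(2\eta)})$ queries, which can be far fewer than SGD needs.

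This raises a general question. Given a training set and some knowledge of how the loss depends on the data, how many gradient queries does ERM require? An optimal algorithm might choose its data points adaptively, combine the answers nonlinearly, or refine a model of the oracle over many iterations. We show that, up to logarithms, precomputed virtual batches suffice, provided that they are also applied to gradient increments.

Our contributions are as follows.

1. We determine exactly how many queries a randomized algorithm needs to estimate a full gradient (Theorem 1). The answer is the worst-case size of the best batch chosen *with full knowledge of the gradients*.
2. We characterize the deterministic and randomized oracle complexities of ERM (Theorem 2). The result holds for each training set, each finite set of virtual points, and each pair of smoothness conditions of the kind described in Section 1.3. Its constants are absolute. Its main ingredient is a construction that turns any obstruction to small batches into a hard optimization problem.
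3. We evaluate the characterization for Hölder smooth losses (Proposition 3). This improves the non-convex rate of [11] and identifies the smoothness at which the training data stop affecting the rate.

**Table 1.** Randomized complexity of finding an $\epsilon$-stationary point, as given by Theorem 2. Logarithms and problem constants are omitted. The training set is the worst one, of size at most $n$ in the first two rows and of any size in the last two.

| Gradient, as a function of the data | Gradient increments | Complexity | Earlier work |
|---|---|---|---|
| bounded deviation from its mean | only $F$ is smooth | $\epsilon^{-2}\min\{n,\epsilon^{-2}\}$ | $\epsilon^{-4}$ for bounded variance [1] |
| unrestricted | each loss is smooth | $n+\sqrt n\,\epsilon^{-2}$ | [7, 15] |
| $\eta$-Hölder | each loss is smooth | $\epsilon^{-2-d/(d+2\eta)}$ | at most $\epsilon^{-2-d/\eta}$ [11] |
| $\eta$-Hölder | also $\nu$-Hölder, $\frac d2\le\nu\le\eta$ | $\epsilon^{-2}$ | at most $\epsilon^{-2-d/\eta}$ [11] |

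The rest of this section reviews earlier work and fixes the model. Section 2 states the results, Sections 3–5 and the appendix prove them, and Section 6 lists open problems.

### 1.1 Related Literature

Trimbach, Nguyen, and Uribe [17] accelerated LPI-GD. Lee, Lu, and Makur [11] replaced its regression step by piecewise interpolation, enlarged the admissible range of $d$, and treated non-convex losses. These papers prove upper bounds for Hölder classes.

Tight non-convex lower bounds have been obtained one model at a time. Carmon et al. [5] treated exact gradients, and Yue, Fang, and Lin [19] treated gradient dominated functions. Arjevani et al. [1] treated bounded variance and mean-squared smoothness. Peng, Tang, and Jia [15] recently closed the gap for finite sums of individually smooth functions. Our construction takes chains and random rotations from [5, 18], and a smooth gate for the noise from [1]. The idea of spreading the next direction weakly over many samples appears in [15] and in work of Jin discussed there. What is new is that our construction accepts an arbitrary field of gradients as its noise. Our upper bound uses the normalized steps of SPIDER [7] and nested variance reduction [21], arranged in a binary tree as in [2].

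Scaman et al. [16] relate strongly convex learning with data-dependent oracles to the cost of estimating one gradient. Paing and Jacot [14] study a similar relation when gradient accuracy has a price. Part (c) of Theorem 2 is a reduction of this kind. Parts (a) and (b) also determine how many estimates are needed, and at which scales.

For deterministic integration, the optimality of linear non-adaptive rules is the Smolyak–Bakhvalov lemma. This lemma and the classical Hölder integration rates are surveyed in [13]. Rates for particular function spaces also appear in [3, 4]. Our proof of Theorem 1 uses convexity of a set of Gram matrices, in the spirit of the quadratic convexity of Donoho, Liu, and MacGibbon [6]. Small weighted datasets that match known gradients are used in practice as coresets [12] and condensed datasets [20]. Our results show that their size governs oracle complexity even when the gradients are unknown.

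### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. A *field* is a map $g:\mathcal X\to\mathbb R^k$, for any $k\ge1$. Its empirical mean is $\bar g=\frac1n\sum_i g(x^{(i)})$. The concatenation of two fields is $(g,g')$, and vectors are identified with constant fields. We put $F_*=\inf F$ and $z_+=\max\{z,0\}$. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise. The notation $\tilde O$, $\tilde\Theta$ hides logarithmic factors.

### 1.3 Smoothness Assumptions and Approximate Solutions

Call a seminorm on fields, with values in $[0,\infty]$, *regular* if for all fields $g,g'$ and all matrices $A$,
$$\|Ag\|\le\|A\|_{\rm op}\|g\|,\qquad \|(g,g')\|^2\le\|g\|^2+\|g'\|^2. \tag{2}$$

Every seminorm $\|\cdot\|_\circ$ on scalar functions gives a regular seminorm $\sup_{|u|\le1}\|\langle u,g\rangle\|_\circ$, by the Cauchy–Schwarz inequality. This covers Hölder, Sobolev, mixed, analytic, and graph smoothness, on any data space. The empirical $L^q$ norms of $|g|$ and of $|g-\bar g|$ are regular for $2\le q\le\infty$. A maximum of regular seminorms is regular.

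Fix $L,\Delta>0$ and two regular seminorms $\|\cdot\|_{\sf a}$ and $\|\cdot\|_{\sf b}$. We require, for all constant fields $v$ and all fields $g$,
$$\|v\|_{\sf a}=0,\qquad \|v\|_{\sf b}\le |v|/L,\qquad |\bar g|\le L\|g\|_{\sf b}. \tag{3}$$
A loss $f$, differentiable in $\theta$, is *admissible* if it satisfies the following conditions.

1. **Smoothness in data:** $\|\nabla_\theta f(\cdot;\theta)\|_{\sf a}\le1$ for all $\theta$.
2. **Smoothness in parameter:** $\|\nabla_\theta f(\cdot;\theta)-\nabla_\theta f(\cdot;\theta')\|_{\sf b}\le|\theta-\theta'|$ for all $\theta,\theta'$.
3. **Initial gap:** $F(0)-F_*\le\Delta$.

Condition (3) ensures that $\nabla F$ is $L$-Lipschitz. It also ensures that every $L$-smooth loss that ignores the data satisfies the first two conditions.

The smoothness assumptions of [10] imply ours with $\|g\|_{\sf b}=\sup_x|g(x)|/L$ and with $\|\cdot\|_{\sf a}$ a multiple of the Hölder seminorm. Their coordinatewise Hölder constant $L_2$ gives the Euclidean constant $\sqrt p\,L_2$.

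Let $0<\mu\le L$ and $\sigma=L/\mu$. We study three problems.

- **Non-convex (nc):** for admissible $f$, find $\theta$ with $|\nabla F(\theta)|\le\epsilon$.
- **Gradient dominated (pl):** assume also that $|\nabla F|^2\ge2\mu(F-F_*)$, and find $\theta$ with $F(\theta)-F_*\le\epsilon$.
- **Strongly convex (sc):** assume instead that every $f(x;\cdot)$ is $\mu$-strongly convex, with the same goal.

### 1.4 Oracle Complexity

Fix a finite set $\mathcal Y\subseteq\mathcal X$ that contains the training samples. Its other elements are the virtual points. For example, $\mathcal Y$ may consist of all floating point vectors in $\mathcal X$. None of our constants depends on its size.

A query $(y,\theta)\in\mathcal Y\times\mathbb R^p$ returns $\nabla_\theta f(y;\theta)$. An algorithm knows $\mathcal D$, $\mathcal Y$, the seminorms, and the constants. It may choose its queries and output by any measurable rule.

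Let $\Gamma^{\rm det}_{\rm nc}(\epsilon)$ be the least $N$ such that, for every $p$, some deterministic algorithm solves every non-convex instance with at most $N$ queries. Define $\Gamma^{\rm ran}_{\rm nc}(\epsilon)$ in the same way for randomized algorithms that succeed with probability at least $2/3$. The subscripts pl and sc refer to the other two problems. We use $\bullet$ for either det or ran.

## 2 Main Results and Discussion

We first treat the estimation of a single mean, and then turn to optimization.

### 2.1 Virtual Batches

A *batch* is a weight vector $a\in\mathbb R^{\mathcal Y}$. Its *size* is its number of nonzero entries, and its value on a field is $a(g)=\sum_y a_y\,g(y)$. For $0<r<\infty$, define
$$\|g\|_{(r)}=\max\{\|g\|_{\sf a},\ \|g\|_{\sf b}/r\},\qquad \|g\|_{(\infty)}=\|g\|_{\sf a}.$$
These seminorms are regular. The increment of an admissible gradient over a distance of at most $r$ has $\|\cdot\|_{(r)}\le2$.

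**Definition 1 (Batch Sizes).** Let $r\in(0,\infty]$ and $\delta>0$. Let $g$ range over all fields with $\|g\|_{(r)}\le1$, and let $a$ range over batches of size at most $m$. Define
$$M^{\rm det}(r,\delta)=\min\{m\ge0:\ \exists a\ \forall g,\ |a(g)-\bar g|\le\delta\},$$
$$M^{\rm ran}(r,\delta)=\min\{m\ge0:\ \forall g\ \exists a,\ |a(g)-\bar g|\le\delta\}.$$

Both numbers are at most $n$, and both vanish when $r\le\delta/L$. In $M^{\rm ran}$, the batch is chosen after seeing all of $g$. The first theorem shows that randomization is an exact substitute for this knowledge.

**Theorem 1 (Batches in Hindsight).** *The following are equivalent.*

*(i) $m\ge M^{\rm ran}(r,\delta)$.*

*(ii) There is a random batch $a$ of size at most $m$, whose law does not depend on $g$, such that $\mathbb E|a(g)-\bar g|^2\le\delta^2$ whenever $\|g\|_{(r)}\le1$.*

*(iii) In every dimension, some adaptive randomized algorithm evaluates $g$ at no more than $m$ points of $\mathcal Y$ and estimates $\bar g$ with mean squared error at most $\delta^2$ whenever $\|g\|_{(r)}\le1$.*

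Theorem 1 is proved in Section 3.1. It turns any existence proof for coresets into a query algorithm. The next bound, proved in Section 3.2, is an example.

**Proposition 1 (Effective Dimension).** *Let $\lambda_j(g)$ be the eigenvalues of $\frac1n\sum_i g(x^{(i)})g(x^{(i)})^{\rm T}$, and let*
$$D=\sup_{\|g\|_{(r)}\le1}\ \sum_j\min\{1,\lambda_j(g)/\delta^2\}.$$
*Then $M^{\rm ran}(r,\delta)\le3\lceil2D\rceil$.*

The usual bound for a uniform minibatch is $\sum_j\lambda_j(g)/\delta^2$. Proposition 1 caps each term at one, even though the eigenvectors are unknown and vary with $g$. For a single known kernel, a bound of this type is due to Bach [3].

### 2.2 Inexact Gradient Descent using Virtual Batches

For $\delta,R>0$, define
$$\Lambda^\bullet(\delta,R)=\sup_{0<r\le\infty}\Big(1+\frac Rr\Big)M^\bullet(r,\delta). \tag{4}$$
A path of length $R$ can be cut into at most $1+R/r$ pieces of length at most $r$. Thus $\Lambda^\bullet$ is the cost of tracking the gradient along such a path, at the most expensive scale.

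#### 2.2.1 Description of Algorithm

By an *$(r,\delta)$-batch* we mean a batch attaining $M^{\rm det}(r,\delta)$ in the deterministic case. In the randomized case, we mean a fresh independent draw from Theorem 1(ii) with $m=M^{\rm ran}(r,\delta)$. Neither requires oracle queries to construct.

**Algorithm 1 (Virtual batch gradient descent).** The inputs are a point $\theta_0$, a bound $\Delta_0\ge F(\theta_0)-F_*$, and a tolerance $0<\gamma\le\sqrt{L\Delta_0}$.

1. Set $J=\lceil\log_2(8L\Delta_0/\gamma^2)\rceil$, $T=2^J$, $s=\gamma/(2L)$, and $\delta=\gamma/(24J)$.
2. Set $v_0=a(\nabla_\theta f(\cdot;\theta_0))$, where $a$ is an $(\infty,\delta)$-batch.
3. For $t=1,\dots,T-1$:
   - Set $\theta_t=\theta_{t-1}-s\,v_{t-1}/|v_{t-1}|$, with no move if $v_{t-1}=0$.
   - Let $2^j$ be the largest power of two dividing $t$, and let $t'=t-2^j$.
   - Using a $(2^js,\delta)$-batch $a$, set $v_t=v_{t'}+a\big(\nabla_\theta f(\cdot;\theta_t)-\nabla_\theta f(\cdot;\theta_{t'})\big)$.
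4. In the deterministic case, return the $\theta_t$ with the smallest $|v_t|$. In the randomized case, return $\theta_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

#### 2.2.2 Analysis of Algorithm

**Proposition 2 (Convergence).** *The output $\hat\theta$ of Algorithm 1 satisfies $\mathbb E|\nabla F(\hat\theta)|\le\gamma$. The algorithm makes at most $9J\,\Lambda^\bullet\big(\gamma/(24J),\Delta_0/\gamma\big)$ queries.*

Proposition 2 is proved in Section 4.1. Our main theorem shows that no algorithm does substantially better.

**Theorem 2 (Oracle Complexity).** *There are absolute constants $c,C>0$ such that the following hold for every $\mathcal D$, every $\mathcal Y$, every pair of regular seminorms satisfying (3), and $\bullet\in\{{\rm det},{\rm ran}\}$.*

*(a) Suppose that $L\Delta\ge8\epsilon^2$, and let $\ell=\log(L\Delta/\epsilon^2)$. Then*
$$c\,\Lambda^\bullet\Big(C\epsilon,\frac\Delta\epsilon\Big)\le\Gamma^\bullet_{\rm nc}(\epsilon)\le C\ell\,\Lambda^\bullet\Big(\frac{c\epsilon}{\ell},\frac\Delta\epsilon\Big).$$

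*(b) Suppose that $\Delta\ge128\epsilon$, and let $\ell=\log(\sigma\Delta/\epsilon)$. Then*
$$c\,\Lambda^\bullet\Big(C\sqrt{\mu\epsilon},\sqrt{\epsilon/\mu}\Big)\le\Gamma^\bullet_{\rm pl}(\epsilon)\le C\ell^3\,\Lambda^\bullet\Big(\frac{c\sqrt{\mu\epsilon}}{\ell^2},\sqrt{\epsilon/\mu}\Big).$$

*(c) Suppose that $\Delta\ge128\epsilon$. Then*
$$M^\bullet(\infty,C\sqrt{\mu\epsilon})\le\Gamma^\bullet_{\rm sc}(\epsilon)\le C\sigma\log(\Delta/\epsilon)\,M^\bullet(\infty,c\sqrt{\mu\epsilon}).$$

The upper bounds are proved in Section 4.2 and the lower bounds in Section 5.

To apply the theorem, it suffices to solve a sparse approximation problem. Suppose, for example, that $\mathcal Y=\mathcal D$ consists of $n$ distinct points and that we only assume each loss to be $1$-smooth. Random sampling gives $M^{\rm ran}(r,\delta)\le\min\{n,\lceil r^2/\delta^2\rceil\}$. The field $g(x^{(i)})=re_i$ gives $M^{\rm ran}(r,\delta)\ge n/2$ at $r=2\delta\sqrt n$. This yields the second row of Table 1. The same two arguments, rescaled, yield the first row.

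We next specialize to Hölder classes. Let $\mathcal X=[0,1]^d$ and $[g]_0=\sup_x|g(x)|$. For $\eta>0$ and $l=\lceil\eta\rceil-1$, let $[g]_\eta$ be the largest $(\eta-l)$-Hölder constant, in Euclidean norm, of a partial derivative of $g$ of order $l$.

**Proposition 3 (Hölder Smooth Losses).** *Fix $d$, $\eta>0$, $\nu\in[0,\eta]$, and $\mu\in(0,1]$. Let $L=\Delta=1$, $\|g\|_{\sf a}=[g]_\eta$, and $\|g\|_{\sf b}=\max\{[g]_0,[g]_\nu\}$. With or without virtual points, the worst case over training sets satisfies, as $\epsilon\to0$,*
$$\Gamma^{\rm ran}_{\rm nc}=\tilde\Theta\Big(\epsilon^{-2-\frac{(d-2\nu)_+}{d+2\eta}}\Big),\qquad \Gamma^{\rm det}_{\rm nc}=\tilde\Theta\Big(\epsilon^{-2-\frac{(d-\nu)_+}{\eta}}\Big),$$
$$\Gamma^{\rm ran}_{\rm sc}=\tilde\Theta\big(\epsilon^{-d/(d+2\eta)}\big),\qquad \Gamma^{\rm det}_{\rm sc}=\tilde\Theta\big(\epsilon^{-d/(2\eta)}\big).$$

Proposition 3 is proved in Appendix A. The case $\nu=0$ is the Euclidean version of the setting of [10, 11]. Taking $\nu>0$ expresses joint smoothness in the data and the parameter. The non-convex rate becomes $\tilde\Theta(\epsilon^{-2})$, the rate for a single sample, exactly when $\nu\ge d/2$ for randomized algorithms and $\nu\ge d$ for deterministic ones.

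Four remarks describe the scope of these results.

Firstly, the lower bounds remain valid for infinite $\mathcal Y$. They also remain valid for an oracle that returns the value of $f(y;\cdot)$ and all its derivatives at $\theta$. As in [1, 5], they use a large parameter dimension $p$.

Secondly, an optimal method need not learn the oracle. If the gradients are known to be affine in $x$, one virtual point at the mean of the data is an exact batch. Reconstructing the field takes $d+1$ queries.

Thirdly, finding optimal batches may be computationally hard. Oracle complexity does not count this offline work.

Finally, the two sides of Theorem 2 are evaluated at different accuracies. This costs only logarithms when $M^\bullet$ varies polynomially with $\delta$, as it does in all the examples above. Part (c) also leaves a factor of $\sigma$ between the bounds, which we do not remove.

## 3 Proofs for Virtual Batches

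We use a standard property of random rotations.

**Lemma 1 (Adaptive Observations).** *Fix a field $g:\mathcal X\to\mathbb R^q$, and let $O$ be a Haar distributed orthogonal matrix. Suppose that a deterministic procedure adaptively observes $Og(y_1),\dots,Og(y_m)$. Let $\Pi$ be the orthogonal projection onto $S=\operatorname{span}\{g(y_i)\}$. Given the observations, $O\Pi\bar g$ is determined, and $O(\bar g-\Pi\bar g)$ is uniform on the sphere of radius $|\bar g-\Pi\bar g|$ in $(OS)^\perp$.*

*Proof.* Each $y_i$ is a function of the earlier observations. By induction, the conditional law of $O$ is uniform among the orthogonal matrices with the observed restriction to $S$. ∎

### 3.1 Proof of Theorem 1

Clearly (ii) implies (iii).

*(iii) implies (i).* Suppose that $m<M^{\rm ran}(r,\delta)$. Then some field $g$ with $\|g\|_{(r)}\le1$ satisfies
$$\operatorname{dist}\big(\bar g,\operatorname{span}g(Y)\big)>\delta\quad\text{for all }Y\subseteq\mathcal Y\text{ with }|Y|\le m. \tag{5}$$
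By (2), $\|Og\|_{(r)}\le1$ for every orthogonal $O$. Run the algorithm on $Og$ with $O$ Haar distributed, and condition on its random seed and its observations. By Lemma 1, the conditional mean squared error is at least $|\bar g-\Pi\bar g|^2>\delta^2$. Hence (iii) fails for some $O$.

*(i) implies (ii).* Let $K_g=(\langle g(y),g(y')\rangle)_{y,y'\in\mathcal Y}$ and $\mathcal S=\{K_g:\|g\|_{(r)}\le1\}$. The matrix $tK_g+(1-t)K_{g'}$ is the Gram matrix of $(\sqrt t\,g,\sqrt{1-t}\,g')$, so $\mathcal S$ is convex by (2). If $w$ is the vector of empirical weights, then
$$|a(g)-\bar g|^2=e(a,K_g),\qquad\text{where } e(a,K)=(a-w)^{\rm T}K(a-w).$$

Choose $K_1\in\mathcal S$ of maximal rank. By convexity, its range contains the range of every $K\in\mathcal S$. Let $Q$ be the orthogonal projection onto this range. Then $e(a,K)$ depends on $a$ only through $Qa$. Extend $K_1$ to a dense sequence $K_1,K_2,\dots$ in $\mathcal S$.

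Fix $j$. We claim that some random batch of size at most $m$ satisfies
$$\mathbb E\,e(a,K_i)<\delta^2+1/j\qquad\text{for all }i\le j. \tag{6}$$
If not, the convex hull of the vectors $(e(a,K_i))_{i\le j}$ misses the open set $\{z:\max_i z_i<\delta^2+1/j\}$. A separating hyperplane then gives a convex combination $K$ of $K_1,\dots,K_j$ with $e(a,K)\ge\delta^2+1/j$ for all batches of size at most $m$. Since $K\in\mathcal S$, this contradicts (i).

By Jensen's inequality, we may assume that the batch in (6) picks a set $Y$ with $|Y|\le m$ with probability $\pi_j(Y)$, and then uses a fixed vector $a_j(Y)$ supported in $Y$. Pass to a subsequence along which $\pi_j\to\pi$. If $\pi(Y)>0$, then (6) with $i=1$ shows that $Qa_j(Y)$ is bounded. Along a further subsequence it converges to $Qa(Y)$ for some $a(Y)$ supported in $Y$.

Dropping the non-negative terms with $\pi(Y)=0$, we obtain
$$\sum_{Y:\,\pi(Y)>0}\pi(Y)\,e(a(Y),K_i)\le\delta^2\qquad\text{for all }i.$$
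By density, this holds for all $K\in\mathcal S$. ∎

### 3.2 Proof of Proposition 1

We use the theorem of Guruswami and Sinop [9]. For $k'\ge k\ge1$, every matrix has at most $k'$ columns such that projecting onto their span has squared Frobenius error at most $\frac{k'+1}{k'-k+1}$ times that of the best rank $k$ approximation.

We may assume $D>0$. Fix $g$ with $\|g\|_{(r)}\le1$, order its eigenvalues decreasingly, and let $k=\lceil2D\rceil$. At most $D$ eigenvalues exceed $\delta^2$, so $\sum_{j>k}\lambda_j(g)\le D\delta^2$.

Taking $k'=2k$, we obtain a projection $\Pi$ onto the span of at most $2k$ values of $g$ such that $h=g-\Pi g$ has empirical mean square at most $2D\delta^2\le k\delta^2$. The average of $h$ over $k$ independent uniform samples is therefore within $\delta$ of $\bar h$ for some outcome. Adding $\Pi\bar g$ to this average gives a combination of at most $3k$ values of $g$ that is within $\delta$ of $\bar g$. ∎

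### 3.3 Fields with Hidden Means

The definition of $M^\bullet$ says only that a small batch leaves an error larger than $\delta$. The lower bounds need more: a small batch should not even reveal the direction of the mean.

**Lemma 2 (Hidden Means).** *Let $M=M^\bullet(r,\delta)\ge1$.*

*(a) If $\bullet={\rm ran}$, there is a field $g$ with $|\bar g|=1$ and $\|g\|_{(r)}\le2/\delta$ such that the projection of $\bar g$ onto $\operatorname{span}g(Y)$ has norm at most $1/\sqrt5$ whenever $Y\subseteq\mathcal Y$ and $|Y|<M$.*

*(b) If $\bullet={\rm det}$, then for every $Y\subseteq\mathcal Y$ with $|Y|<M$ there is a scalar field $h$ that vanishes on $Y$ and satisfies $\bar h=1$ and $\|h\|_{(r)}\le1/\delta$.*

*Proof.* (a) Take $g_0$ with $\|g_0\|_{(r)}\le1$ that satisfies (5) with $m=M-1$. Write $\bar g_0=bu$ with $|u|=1$ and $b\ge0$. Taking $Y=\emptyset$ shows that $b>\delta$. Put
$$A=\frac1b\,uu^{\rm T}+\frac2\delta\,(I-uu^{\rm T}),\qquad g=Ag_0.$$
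Then $\bar g=u$, and $\|g\|_{(r)}\le2/\delta$ by (2).

Let $z=\alpha bu+z_\perp$ belong to $\operatorname{span}g_0(Y)$, where $z_\perp\perp u$. If $\alpha\ne0$, applying (5) to $z/\alpha$ gives $|z_\perp|>\delta|\alpha|$. Hence $Az=\alpha u+2z_\perp/\delta$ always satisfies $|\langle Az,u\rangle|\le|Az|/\sqrt5$, as required.

(b) Suppose that no such $h$ exists for some $Y$. Then $|\bar h|\le\delta\|h\|_{(r)}$ for all scalar $h$ vanishing on $Y$. By the Hahn–Banach theorem, this functional extends to a linear functional $\beta$ on all scalar fields of finite seminorm, with the same bound.

The functional $h\mapsto\bar h-\beta(h)$ is zero whenever $h$ vanishes on $Y$. It therefore equals $a(h)$ for some batch $a$ supported in $Y$. Applying this to $\langle u,g\rangle$ for unit vectors $u$ gives $|a(g)-\bar g|\le\delta$ whenever $\|g\|_{(r)}\le1$. This contradicts $|Y|<M$. ∎

## 4 Proofs of Convergence Analysis

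### 4.1 Proof of Proposition 2

Let $e_t=v_t-\nabla F(\theta_t)$. Since $|\theta_t-\theta_{t'}|\le2^js$, the increment estimated at step $t$ has $\|\cdot\|_{(2^js)}\le2$. It is fixed before its batch is drawn, so its estimation error has expected norm at most $2\delta$.

Passing from $t$ to $t'$ deletes one nonzero binary digit. Thus $e_t$ is the sum of $e_0$ and at most $J$ such errors, and
$$\mathbb E|e_t|\le(2J+1)\delta\le\gamma/8.$$

Define $\theta_T$ by one more step. The $L$-smoothness of $F$ gives
$$F(\theta_{t+1})\le F(\theta_t)-s|\nabla F(\theta_t)|+2s|e_t|+Ls^2/2.$$
We have $4\Delta_0/\gamma\le Ts\le8\Delta_0/\gamma$. Summing over $t$ yields
$$\frac1T\sum_{t<T}\mathbb E|\nabla F(\theta_t)|\le\frac{\Delta_0}{Ts}+\frac\gamma4+\frac{Ls}2\le\frac{3\gamma}4.$$
This proves the randomized guarantee. In the deterministic case, $|e_t|\le\gamma/8$ for all $t$, so selecting the smallest $|v_t|$ loses at most another $\gamma/4$.

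For $0\le j<J$, the scale $r_j=2^js$ is used $T/2^{j+1}$ times. Each use costs at most $2M^\bullet(r_j,\delta)$ queries. The total is at most
$$M^\bullet(\infty,\delta)+\sum_{j<J}\frac{Ts}{r_j}M^\bullet(r_j,\delta)\le(1+8J)\,\Lambda^\bullet(\delta,\Delta_0/\gamma).\qquad∎$$

### 4.2 Upper Bounds in Theorem 2

The function $\Lambda^\bullet$ is non-increasing in $\delta$. For $b\ge1$, it also satisfies
$$\Lambda^\bullet(\delta,bR)\le b\,\Lambda^\bullet(\delta,R),\qquad \Lambda^\bullet(b\delta,bR)\le\Lambda^\bullet(\delta,R). \tag{7}$$
The second inequality holds because $\|g\|_{(br)}\le1$ implies $\|g/b\|_{(r)}\le1$, so that $M^\bullet(br,b\delta)\le M^\bullet(r,\delta)$.

(a) Apply Proposition 2 with $\theta_0=0$, $\Delta_0=\Delta$, and $\gamma=\epsilon/3$. Markov's inequality and (7) give the claim.

(b) Let $H=\lceil\log_2(\Delta/\epsilon)\rceil$ and $\epsilon_i=2^i\epsilon$. For $i=H-1,\dots,0$, restart Algorithm 1 from the current point with
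$$\Delta_0=2\epsilon_i,\qquad\gamma=\sqrt{\mu\epsilon_i}/(3H).$$
If the gap bound is valid, then with probability at least $1-1/(3H)$ the output has gradient norm at most $\sqrt{\mu\epsilon_i}$. Its gap is then at most $\epsilon_i$, which validates the next run. All runs therefore succeed with probability at least $2/3$, and surely in the deterministic case.

Each run has $J=\lceil\log_2(144\sigma H^2)\rceil$. By (7), the total number of queries is at most
$$54H^2J\,\Lambda^\bullet\big(\sqrt{\mu\epsilon}/(72HJ),\sqrt{\epsilon/\mu}\big).$$
Both $H$ and $J$ are at most $C\ell$.

(c) Run GD with step size $1/L$, estimating each gradient by an $(\infty,\delta)$-batch with $\delta^2=\mu\epsilon/3$. By [8, Lemma 2.1], a step with gradient error $e$ satisfies
$$F(\theta^+)-F_*\le(1-1/\sigma)(F(\theta)-F_*)+|e|^2/(2L).$$
After $\lceil\sigma\log(6\Delta/\epsilon)\rceil$ steps, the expected gap is at most $\epsilon/6+\delta^2/(2\mu)=\epsilon/3$. Markov's inequality completes the proof. ∎

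## 5 Proofs of Lower Bounds

We build a loss with $T$ stages. To pass a stage, an algorithm must find the direction of the mean of a field from Lemma 2. Until it does so, the oracle reveals nothing about later stages.

### 5.1 A Chain of Mean Estimation Problems

Let $g_1,\dots,g_T:\mathcal X\to\mathbb R^q$ be fields whose means $u_t=\bar g_t$ are unit vectors. In this section, subscripts denote blocks: $\theta=(\theta_1,\dots,\theta_T)\in(\mathbb R^q)^T$.

Fix a smooth non-increasing function $\omega$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\psi_0=1$, and for $1\le t\le T$ define
$$\psi_t=\omega(4|\theta_t-u_t|-1),\qquad \varphi_t=\omega(4|\theta_t-u_t|-2),\qquad \chi_t=\omega\Big(\sum_{s\ge t}\varphi_s^2\Big).$$
Thus $\psi_t$ falls from $1$ to $0$ as $|\theta_t-u_t|$ goes from $1/4$ to $1/2$. The function $\varphi_t$ does the same between $1/2$ and $3/4$.

Define the clipping map
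$$\rho(z)=\frac z{|z|}\int_0^{|z|}\omega(b-2)\,db,\qquad\rho(0)=0.$$
It is the identity for $|z|\le2$, and $|\rho(z)|\le\min\{|z|,3\}$. Its Jacobian $D\rho$ is symmetric, with operator norm at most one.

Finally, let $\Phi_t=\psi_{t-1}\chi_t\,\rho(\theta_t)$ and
$$F_0(\theta)=\sum_{t=1}^T\Big[\tfrac12|\theta_t|^2-\psi_{t-1}\big(3+\langle u_t,\rho(\theta_t)\rangle\big)\Big], \tag{8}$$
$$f_0(x;\theta)=F_0(\theta)-\sum_{t=1}^T\big\langle g_t(x)-u_t,\ \Phi_t(\theta)\big\rangle. \tag{9}$$
The empirical risk of $f_0$ is $F_0$. We say that $\theta$ *precedes stage $t$* if $|\theta_s-u_s|>3/4$ for all $s\ge t$.

**Lemma 3 (Properties of the Chain).** *There is an absolute constant $C_0\ge1$ such that the following hold.*

*(a) The gradient $\nabla F_0$ is $C_0$-Lipschitz. Each Jacobian $D\Phi_t$ is bounded by $C_0$ and is $C_0$-Lipschitz in operator norm. At each $\theta$, at most one $D\Phi_t$ is nonzero.*

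*(b) We have $F_0(0)-\min F_0\le\frac72T$, and $F_0-\min F_0\le90T|\nabla F_0|^2$ everywhere.*

*(c) If $\theta$ precedes stage $t\le T$, then $|\nabla F_0(\theta)|>1/4$ and $F_0(\theta)-\min F_0\ge\frac72(T-t)$.*

*(d) On the open set of points that precede stage $t$, the loss $f_0(x;\cdot)$ agrees with a smooth function $f_0^{[t]}(x;\cdot)$ that depends only on $x$, the fields $g_1,\dots,g_{t-1}$, and the single vector $g_t(x)$.*

*Proof.* (a) The maps $\psi_t$, $\varphi_t$, and $\rho$, together with their first two derivatives, are bounded independently of $q$. Each summand of (8) involves at most two consecutive blocks, so the Hessian of $F_0$ is bounded.

Let $S=\sum_{s\ge t}\varphi_s^2$. Its terms involve different blocks, so $|\nabla S|^2\le CS$, and $\nabla^2S$ is block diagonal and bounded. The derivatives of $\omega$ vanish when $S\ge1$. Hence $\chi_t$, and therefore $\Phi_t$, has bounded first and second derivatives.

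If $t<t'$ and $\psi_{t'-1}>0$, then $\varphi_{t'-1}=1$ and so $\chi_t=0$. Thus at most one of the products $\psi_{t-1}\chi_t$ is positive. A non-negative smooth function has zero gradient wherever it vanishes, so at most one $D\Phi_t$ is nonzero.

(b) and (c) Each summand of (8) lies between $\frac12|\theta_t|^2-3-|\theta_t|\ge-\frac72$ and $\frac12|\theta_t|^2$. All summands equal $-\frac72$ at $u=(u_1,\dots,u_T)$. Hence $\min F_0=-\frac72T$ and $F_0(0)\le0$. If $\theta$ precedes stage $t$, the summands with index greater than $t$ are non-negative. This gives the bound on the gap in (c).

Since $3+\langle u_{t+1},\rho(\theta_{t+1})\rangle\ge0$ and $\omega$ is non-increasing, the $t$th block of the gradient has the form
$$\nabla_tF_0=\theta_t-\psi_{t-1}D\rho(\theta_t)u_t+c_t(\theta_t-u_t),$$
where $c_t\ge0$. Moreover, $c_t=0$ unless $t<T$ and $1/4<|\theta_t-u_t|<1/2$. In particular,
$$|\theta_t|>2\quad\Longrightarrow\quad|\nabla_tF_0|\ge|\theta_t|-1\ge|\theta_t|/2. \tag{10}$$

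Suppose that some block has $|\theta_t-u_t|>1/4$, and take the first such $t$. Then $\psi_{t-1}=1$. If $|\theta_t|\le2$, we have $\nabla_tF_0=(1+c_t)(\theta_t-u_t)$, and otherwise (10) applies. In both cases $|\nabla F_0|>1/4$, which completes (c). By (10), we also have
$$F_0-\min F_0\le\tfrac12|\theta|^2+\tfrac72T\le2|\nabla F_0|^2+\tfrac{11}2T\le90T|\nabla F_0|^2.$$
If there is no such block, then $\nabla F_0=\theta-u$ and $F_0-\min F_0=\frac12|\theta-u|^2$. This proves (b).

(d) On this set, $\psi_s=\varphi_s=0$ for $s\ge t$, and $\chi_t=1$. The terms of (8) and (9) with index $s>t$ reduce to $\frac12|\theta_s|^2$. In the two terms with index $t$, the vector $u_t$ cancels, leaving
$$\tfrac12|\theta_t|^2-\psi_{t-1}\big(3+\langle g_t(x),\rho(\theta_t)\rangle\big).$$
In the terms with index less than $t$, we may delete $\varphi_t,\dots,\varphi_T$. The resulting formula defines $f_0^{[t]}$ on the whole space. ∎

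We also use the quadratic loss
$$f_1(x;\theta)=\tfrac12|\theta|^2-\langle g_1(x),\theta\rangle, \tag{11}$$
which has property (d) with $T=1$.

### 5.2 Each Stage Costs a Full Batch

**Lemma 4 (Cost of the Stages).** *Let $M=M^\bullet(r,\delta)\ge1$ and $1\le\tau\le T$, and let $q$ be sufficiently large. Consider an algorithm of type $\bullet$ that makes fewer than $\tau M$ queries to $f_0$. There are fields $g_t$ with unit means and $\|g_t\|_{(r)}\le2/\delta$ for which its output precedes stage $\tau$ with probability at least $1/2$. The same holds for $f_1$ with $T=\tau=1$.*

*Proof.* Count the output as a final query, and insert dummy queries so that there are exactly $\tau M$. Divide them into $\tau$ consecutive groups of size $M$. Define the *truncated run* by answering the queries of group $t$ from $f_0^{[t]}$.

Suppose that, in the truncated run, every query of each group $t$ precedes stage $t$. By Lemma 3(d) and induction on the queries, the true run is then identical, and its output precedes stage $\tau$. It remains to arrange this event.

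*Randomized algorithms.* Take $g$ from Lemma 2(a) and pad it with zeros so that it maps into $\mathbb R^q$. Let $g_t=O_tg$, where the $O_t$ are independent and Haar distributed. Fix the algorithm's seed.

In the truncated run, a query $\theta$ of group $t$ is determined by $O_1,\dots,O_{t-1}$ and fewer than $M$ adaptively chosen values of $g_t$. Condition on these. Fix $s\ge t$, and let $z=\theta_s/|\theta_s|$; if $\theta_s=0$, then $|\theta_s-u_s|=1$ already. Lemmas 1 and 2(a) give
$$\langle z,u_s\rangle\le1/\sqrt5+|\langle z,\zeta\rangle|,$$
where $\zeta$ is uniform on the unit sphere of a subspace of dimension at least $q-M$. For $s>t$, this holds with $\zeta=u_s$.

The inequality $|\theta_s-u_s|\le3/4$ would force
$$\langle z,u_s\rangle\ge\sqrt7/4>1/\sqrt5+1/5.$$
Since $\mathbb E\langle z,\zeta\rangle^2\le1/(q-M)$, this has probability at most $25/(q-M)$. There are at most $T^2M$ pairs of a query and a block. For $q\ge M+50T^2M$, the required event therefore has probability at least $1/2$. Averaging over the seed shows that some fixed choice of the $O_t$ works.

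*Deterministic algorithms.* Take $q>TM$, and construct the fields during the truncated run. Answer the first $M-1$ queries of group $t$ as if $g_t$ vanished at their data points. When the last query of the group has been announced, make two choices:

- a scalar field $h_t$ from Lemma 2(b) that vanishes at those $M-1$ data points;
- a unit vector $u_t$ orthogonal to the $t$th blocks of all queries so far.

Set $g_t=h_tu_t$, which is consistent with the earlier answers. Choose the fields with $t>\tau$ in the same way at the end, using $Y=\emptyset$. Every query of group $t$ then has $|\theta_s-u_s|\ge1$ for all $s\ge t$.

Only property (d) of the loss was used, so the proof also applies to $f_1$. ∎

### 5.3 Lower Bounds in Theorem 2

Fix $\lambda>0$ and put $\delta=10C_0\lambda$. Fix a scale $r$ with $M=M^\bullet(r,\delta)\ge1$, since the other scales contribute nothing to (4). Let the fields $g_t$ be as in Lemma 4. We first check the smoothness assumptions for two rescaled losses.

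*The chain instance.* For finite $r$, let $f(x;\theta)=\lambda r\,f_0(x;\theta/r)$. With $\xi_t=g_t-u_t$, its gradient is
$$\nabla_\theta f(\cdot;\theta)=\lambda\nabla F_0(\theta/r)-\lambda\sum_tD\Phi_t(\theta/r)^{\rm T}\xi_t.$$
By (3), $1/L\le\|g_t\|_{\sf b}\le2r/\delta$. Consequently, $\|\xi_t\|_{\sf a}\le2/\delta$ and $\|\xi_t\|_{\sf b}\le4r/\delta$.

By Lemma 3(a), the sum has at most one nonzero term, and its increment between two points has at most two. Using (2) and (3), we obtain
$$\|\nabla_\theta f(\cdot;\theta)\|_{\sf a}\le2C_0\lambda/\delta\le1,$$
$$\|\nabla_\theta f(\cdot;\theta)-\nabla_\theta f(\cdot;\theta')\|_{\sf b}\le\frac{C_0\lambda}r\Big(\frac1L+\frac{8r}\delta\Big)|\theta-\theta'|\le|\theta-\theta'|.$$
The initial gap is at most $\frac72T\lambda r$.

*The quadratic instance.* For $0<\kappa\le L$, let
$$f(x;\theta)=\tfrac\kappa2|\theta|^2-\lambda\langle g_1(x),\theta\rangle=\frac{\lambda^2}{\kappa}f_1(x;\kappa\theta/\lambda).$$
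It satisfies both smoothness assumptions by (3). Each $f(x;\cdot)$ is $\kappa$-strongly convex, and the initial gap is $\lambda^2/(2\kappa)$. By Lemma 4, an algorithm with fewer than $M$ queries has, with probability at least $1/2$, an output satisfying
$$|\nabla F|>3\lambda/4,\qquad F-F_*>9\lambda^2/(32\kappa). \tag{12}$$

*Part (a).* Let $\lambda=4\epsilon$ and $R=\Delta/\epsilon$.

If $r\le R/16$, use the chain instance with $\tau=T=\lfloor R/(16r)\rfloor$. Its initial gap is at most $\Delta$. By Lemmas 3(c) and 4, any algorithm with fewer than $TM$ queries has output gradient norm greater than $\lambda/4=\epsilon$ with probability at least $1/2$. Hence
$$\Gamma^\bullet_{\rm nc}(\epsilon)\ge TM\ge\tfrac1{34}(1+R/r)M.$$

If $r>R/16$, use the quadratic instance with $\kappa=L$. Its initial gap is $8\epsilon^2/L\le\Delta$, and (12) gives
$$\Gamma^\bullet_{\rm nc}(\epsilon)\ge M\ge\tfrac1{17}(1+R/r)M.$$
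Taking the supremum over $r$ proves the claim.

*Part (b).* Let $\lambda=15\sqrt{\mu\epsilon}$ and $R=\sqrt{\epsilon/\mu}$.

If $r\le R/24$, use the chain instance with $\tau=\lfloor R/(24r)\rfloor$ and $T=2\tau$. Its initial gap is at most $5\epsilon$. Lemma 3(b) gives
$$F-F_*\le\frac{90Tr}{\lambda}|\nabla F|^2\le\frac{|\nabla F|^2}{2\mu},$$
so the risk is gradient dominated. If $\theta/r$ precedes stage $\tau$, then Lemma 3(c) gives
$$F(\theta)-F_*\ge\tfrac72\tau\lambda r\ge\tfrac72\cdot\tfrac{15}{48}\,\epsilon>\epsilon.$$
By Lemma 4,
$$\Gamma^\bullet_{\rm pl}(\epsilon)\ge\tau M\ge\tfrac1{50}(1+R/r)M.$$

If $r>R/24$, use the quadratic instance with $\kappa=\mu$. Its initial gap is below $128\epsilon$, and (12) gives
$$\Gamma^\bullet_{\rm pl}(\epsilon)\ge M\ge\tfrac1{25}(1+R/r)M.$$
Taking the supremum over $r$ proves the claim.

*Part (c).* The last instance, with $r=\infty$, has $\mu$-strongly convex losses. Hence $\Gamma^\bullet_{\rm sc}(\epsilon)\ge M^\bullet(\infty,150C_0\sqrt{\mu\epsilon})$. ∎

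## 6 Conclusion

For every training set and every pair of regular smoothness conditions, the oracle complexity of non-convex and gradient dominated ERM is governed by the size of the smallest virtual batch at each step length. Deterministic algorithms pay for a batch that works for all losses. Randomized algorithms pay only for a batch chosen in hindsight.

Three questions remain open. The first is the exact dependence on the condition number for convex losses, since our gates are non-convex. The second is whether the logarithmic loss in accuracy can be removed. The third is to identify the seminorms for which near-optimal random batches can be sampled in polynomial time.

## Appendix A: Proof of Proposition 3

Constants in this appendix may depend on $d$, $\eta$, and $\nu$. Let $\beta=0$ in the deterministic case and $\beta=d/2$ in the randomized case. Divide $[0,1]^d$ into $k^d$ equal cubes, and put $A=\min\{k^{-\eta},rk^{-\nu}\}$.

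*Small batches.* By Taylor's theorem, a field with $\|g\|_{(r)}\le1$ is within $CA$, on each cube, of a vector-valued polynomial of degree at most $l$.

In a cube of empirical mass $\pi>0$, consider the probability vectors on its samples that reproduce its empirical moments up to degree $l$. They form a polytope whose vertices have at most $\binom{l+d}d$ nonzero entries. Each vertex estimates the mean of $g$ over the cube within $CA$. Choosing one vertex per cube gives a deterministic batch with error at most $CA$.

For the randomized case, write the uniform vector as the mean of a random vertex, and average $\lceil\pi k^d\rceil$ independent copies. Do this independently in each cube. The resulting batch is unbiased and has variance at most $CA^2k^{-d}$. Thus, for every training set,
$$CAk^{-\beta}\le\delta\quad\Longrightarrow\quad M^\bullet(r,\delta)\le Ck^d. \tag{13}$$

*Large batches.* Let the training set consist of the centers of the cubes. Let $\phi_i$ be rescaled copies of a fixed smooth bump, supported inside the $i$th cube and equal to one at its center. For small $c$, the field $cA\sum_i\phi_ie_i$ has $\|\cdot\|_{(r)}\le1$. So does every scalar field $cA\sum_{i\in I}\phi_i$.

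Any set of at most $k^d/2$ points, real or virtual, misses at least half of the bumps. For the vector-valued field, this leaves an error of at least $cA/\sqrt{2k^d}$. For a deterministic batch, taking $I$ to be the set of missed bumps leaves an error of at least $cA/2$. After decreasing $c$, we obtain
$$cAk^{-\beta}\ge\delta\quad\Longrightarrow\quad M^\bullet(r,\delta)>k^d/2. \tag{14}$$

*Evaluation.* Put $k_*=\delta^{-1/(\eta+\beta)}$. By (13) and (14), the worst case of $M^\bullet(\infty,\delta)$ has order $k_*^d$. Theorem 2(c) gives the strongly convex rates.

We now bound the terms of $\Lambda^\bullet(\delta,1/\delta)$. A nonzero term has $r>\delta$, so terms with bounded $M^\bullet(r,\delta)$ are $O(\delta^{-2})$. For any other term, let $k$ be the largest integer for which the conclusion of (13) fails. Then $M^\bullet(r,\delta)=O(k^d)$, while $k=O(k_*)$ and $r\ge c\,\delta k^{\nu+\beta}$. The term is therefore
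$$O\big(k^d+\delta^{-2}k^{d-\nu-\beta}\big)=O\big(\delta^{-2}k_*^{(d-\nu-\beta)_+}\big),$$
where we used $k^{\nu+\beta}=O(1/\delta)$.

Conversely, apply (14) with $k\in\{1,\lfloor c'k_*\rfloor\}$ and $r=\delta k^{\nu+\beta}/c$, for a small constant $c'$. This attains the same order. Theorem 2(a) and (7) now give the non-convex rates. ∎
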